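\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\xdag}{x^\dagger}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Tur\'an--Nazarov inequality without sparsity and the threshold for recovering almost sparse Fourier series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the Tur\'an--Nazarov inequality, a sparse Fourier series is stably determined by its values on any set of positive measure, wherever its frequencies lie. We extend this uniform uncertainty principle to all elements of the Wiener algebra. The new inequality involves only the measure of the set and the errors $\sigma_n$ of best $n$-term approximation, and its constant does not depend on the dimension. It shows that a nonzero series with $\sum n^{-2}\log(1/\sigma_n)=\infty$ cannot vanish on a set of positive measure. Thus Beurling's quasianalyticity condition remains sufficient after an arbitrary rearrangement of the coefficients. The same holds for arbitrary real frequencies. For the associated ill-posed problem we determine exactly which sorted $\ell^1$-penalties permit recovery, and we prove convergence rates together with lower bounds of the same form.
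\end{abstract}

\noindent\textbf{MSC2020 subject classification:} 42A55, 42A65, 41A17, 65J20, 47A52

\section{Introduction}

Let $E$ be a subset of the torus $\TT^d=\RR^d/\ZZ^d$ with measure $|E|>0$. For some $1\le q\le\infty$ let $Y=L^q(E)$, where the measure on $E$ is normalized to total mass one. We consider the synthesis operator $L$ and the restriction operator $A_E:\ell^1(\ZZ^d)\to Y$ given by
$$(Lx)(\theta)=\sum_{k\in\ZZ^d}x_ke^{2\pi ik\cdot\theta},\qquad A_Ex=(Lx)|_E .$$
The task is to find a solution $\xdag$ of
\begin{equation}\label{eq:opeq}
A_Ex=y,\qquad x\in\ell^1(\ZZ^d),
\end{equation}
from data $y^\delta\in Y$ with $\|y-y^\delta\|_Y\le\delta$. In general $A_E$ is not injective, so prior information is needed. We assume that $\xdag$ is \emph{almost sparse}: its components decay quickly once they are sorted by size. Nothing is assumed about their positions.

Convergence rates for $\ell^1$-regularization with non-sparse solutions were obtained in \cite{BFH,FH}, and later in \cite{FG,MH}. Flemming, Hofmann and Veseli\'c \cite{FHV} connected such rates with uniform uncertainty principles in the spirit of \cite{CRT}. The operator $A_E$ with $d=1$ and $q=\infty$ is one of their two examples. For it, Nazarov's form \cite{Naz} of Tur\'an's lemma reads
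\begin{equation}\label{eq:tn}
\|x\|_1\le\gamma_n\|A_Ex\|_Y,\qquad\gamma_n=\left(\frac{14}{|E|}\right)^{n-1},
\end{equation}
for all $x$ with at most $n$ nonzero components. To pass to non-sparse solutions, \cite{FHV} needs a further condition on the adjoint operator, and the use of uniform uncertainty principles for ill-posed problems is left there for future work. That further condition fails for $A_E$ as soon as $E$ omits an arc (cf.\ Remark~\ref{rm:l1}).

If $\sigma_n(x)$ denotes the $\ell^1$-error of best $n$-term approximation, then \eqref{eq:tn} gives $\|x\|_1\le\gamma_n\|A_Ex\|_Y+(1+\gamma_n)\sigma_n(x)$. This is useful only if $\sigma_n(x)$ beats the exponential growth of $\gamma_n$. Much slower decay suffices when the large components sit at the low frequencies. By a theorem of Beurling \cite{Beu}, a nonzero Fourier series on $\TT$ cannot vanish on a set of positive measure if the tails $e_n=\sum_{|k|>n}|x_k|$ satisfy $\sum n^{-2}\log(1/e_n)=\infty$. Beurling's proof uses the Laplace transform and depends on the natural order of the frequencies.

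We show that the positions of the frequencies play no role. Theorem~\ref{th:main} is one inequality, valid for every $x$ and every $E$, which contains both \eqref{eq:tn}, up to an absolute factor in the exponent, and the form of Beurling's theorem just quoted. It leads to a necessary and sufficient condition for recovery in \eqref{eq:opeq} and to convergence rates.

We mention the closest further results. Versions of \eqref{eq:tn} for finite sums in several variables and for geometric means are given in \cite{FM} and \cite{Fri}, and sharp extrapolation bounds for finite sums observed on an interval in \cite{Zha}. Sublevel sets of functions which are well approximated by polynomials of given \emph{degree} are studied in \cite{BNS}. Beurling's threshold also occurs in Sibilev's uniqueness theorem \cite{Sib} for Wolff--Denjoy series. There the nodes form an arbitrary bounded complex sequence, and the corresponding exponential series is assumed to vanish identically. We know of no earlier result which reaches this threshold for arbitrary frequencies and measurable sets.

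The paper is organized as follows. Section~\ref{sc:main} states the uncertainty principle and reduces it to a comparison of two sublevel sets of a finite exponential sum. Section~\ref{sc:onesided} provides the main tool, an uncertainty principle for causal convolution operators, and Section~\ref{sc:comparison} proves the comparison. Convergence rates and their optimality are treated in Section~\ref{sc:rates}. Examples and open questions follow in Sections~\ref{sc:examples} and~\ref{sc:outlook}.

\section{Uncertainty principle without sparsity}\label{sc:main}

We first fix some notation. The letters $c$ and $C$ stand for positive absolute constants which may change from line to line. For a summable complex sequence $x$ let $x_1^*\ge x_2^*\ge\dots$ be the nonincreasing rearrangement of $(|x_k|)$, and set
$$\sigma_n(x):=\sum_{j>n}x_j^*,\qquad N_x(s):=\min\{n\ge1:\sigma_n(x)\le s\}\quad(s>0).$$
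Thus $N_x(s)$ is the number of terms needed to reach the accuracy $s$. Since $N_x(s)=n$ for $\sigma_n(x)\le s<\sigma_{n-1}(x)$, we have for $x\ne0$
\begin{equation}\label{eq:sum}
\int_0^{\|x\|_1}\frac{ds}{s\,N_x(s)}=\sum_{n=1}^\infty\frac1{n(n+1)}\log\frac{\|x\|_1}{\sigma_n(x)} .
\end{equation}

\begin{theorem}\label{th:main}
There is an absolute constant $C_*$ such that for all $d\ge1$, all $E\subseteq\TT^d$ with $|E|>0$, and all nonzero $x\in\ell^1(\ZZ^d)$,
\begin{equation}\label{eq:main}
\int_{\|A_Ex\|_Y}^{\|x\|_1}\frac{ds}{s\,N_x(s)}\le\kappa_E:=C_*\log\frac2{|E|}.
\end{equation}
In particular, $A_Ex\ne0$ whenever
\begin{equation}\label{eq:qa}
\sum_{n=1}^\infty\frac1{n^2}\log\frac1{\sigma_n(x)}=\infty .
\end{equation}
\end{theorem}

\begin{remark}
If $x$ has at most $n$ nonzero components, then $N_x\le n$, and \eqref{eq:main} yields $\|x\|_1\le(2/|E|)^{C_*n}\|A_Ex\|_Y$. For $d=1$ we have $\sigma_{2n+1}(x)\le\sum_{|k|>n}|x_k|$, so that Beurling's condition implies \eqref{eq:qa}. Sharpness is the subject of Theorem~\ref{th:lower}.
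\end{remark}

We derive Theorem~\ref{th:main} from a result on the real line, in which the frequencies need not be bounded or separated. For $R>0$ let $\nu_R$ be the probability measure on $\RR$ with density $(2R)^{-1}e^{-|t|/R}$.

\begin{theorem}\label{th:line}
Let $f(t)=\sum_kx_ke^{i\xi_kt}$ with distinct real $\xi_k$ and $\|x\|_1=1$. There is some $R>0$, depending only on the $\xi_k$ and the $|x_k|$, such that
\begin{equation}\label{eq:line}
\nu_R\{|f|\le\varepsilon\}\le C\exp\left(-c\int_\varepsilon^1\frac{ds}{s\,N_x(s)}\right)\quad\text{for all }0<\varepsilon\le1 .
\end{equation}
In particular, \eqref{eq:qa} implies $f\ne0$ almost everywhere on $\RR$.
\end{theorem}

Both theorems rest on the following proposition, which is proved in Section~\ref{sc:comparison}. By an \emph{$n$-term sum} we mean a function $p(t)=\sum_{j=1}^nc_je^{i\xi_jt}$ with real $\xi_j$ and complex, possibly vanishing, $c_j$. We write
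$$m_p(t,r):=\left(\frac1{2r}\int_{t-r}^{t+r}|p(u)|^2\,du\right)^{1/2}.$$

\begin{proposition}\label{pr:comp}
There are absolute constants $c_0,C_0>0$ with the following property. Let $p$ be an $n$-term sum with $|p|\le1$ on $\RR$, and let $\lambda\ge C_0\log(2n)$. Assume that for some $R>0$ and some $\varrho>e^{-\lambda/2}$
\begin{equation}\label{eq:flat}
\varrho\le m_p(t,r)\le2\varrho\quad\text{for all $t\in\RR$ and $r\ge R$}.
\end{equation}
Then
$$\nu_R\{|p|<e^{-\lambda}\}\le e^{-c_0\lambda/n}\,\nu_R\{|p|<e^{-\lambda/10}\}.$$
\end{proposition}

\begin{remark}
The strategy of enlarging a set of smallness step by step is taken from \cite{Naz} and from the comparison lemma for algebraic polynomials in \cite{BNS}. The essential case here is $\lambda\ll n$, where the Tur\'an--Nazarov inequality gives no information. To reach \eqref{eq:qa} the gain has to be of the first order in $\lambda/n$, with no logarithmic loss.
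\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:line}]
We have
$$\bigl|m_f(t,r)^2-\|x\|_2^2\bigr|\le\sum_{k\ne l}|x_k||x_l|\min\left\{1,\frac1{r|\xi_k-\xi_l|}\right\},$$
and the right-hand side tends to zero as $r\to\infty$. This gives an $R$, with the stated dependence, such that $0.9\|x\|_2\le m_f(t,r)\le1.1\|x\|_2$ for all $t$ and all $r\ge R$. Put
$$\|x\|_2=e^{-\tau},\quad\lambda_*:=4\tau+40,\quad n(\lambda):=N_x(e^{-\lambda}),\quad G(\lambda):=\nu_R\{|f|\le e^{-\lambda}\},$$
and note that $\tau\ge0$.

Let $\lambda\ge\lambda_*$ and let $p$ consist of the $n(\lambda)$ largest terms of $f$. Then $|p|\le1$ and $|f-p|\le e^{-\lambda}\le0.1\|x\|_2$. Hence \eqref{eq:flat} holds with $\varrho=0.8\|x\|_2>e^{-\lambda/4}$, and
$$\{|f|\le e^{-\lambda}\}\subseteq\{|p|<e^{-\lambda/2}\},\qquad\{|p|<e^{-\lambda/20}\}\subseteq\{|f|\le e^{-\lambda/32}\}.$$
We claim that
\begin{equation}\label{eq:rec}
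G(\lambda)\le\exp\left(-\frac{c_0\lambda}{2n(\lambda)}+c_0\lambda e^{-\lambda/(2C_0)}\right)G(\lambda/32).
\end{equation}
If $\lambda/2\ge C_0\log(2n(\lambda))$, this follows from Proposition~\ref{pr:comp} with $\lambda/2$ in place of $\lambda$. Otherwise the exponent in \eqref{eq:rec} is positive, and it suffices that $G$ is nonincreasing.

Now set $\lambda_j:=32^{-j}\log(1/\varepsilon)$, and let $J\ge0$ be minimal with $\lambda_J<32\lambda_*$. We apply \eqref{eq:rec} to $\lambda_1,\dots,\lambda_J$. The sum of $\lambda_je^{-\lambda_j/(2C_0)}$ over this geometric progression is bounded by an absolute constant. Therefore
$$G(\lambda_0)\le G(\lambda_1)\le C\exp\Bigl(-\frac{c_0}2\sum_{j=1}^J\frac{\lambda_j}{n(\lambda_j)}\Bigr).$$
Since $n(\lambda)$ is nondecreasing,
$$\int_\varepsilon^1\frac{ds}{s\,N_x(s)}=\int_0^{\lambda_0}\frac{d\lambda}{n(\lambda)}\le1+\frac{32\lambda_*}{n(1)}+31\sum_{j=1}^J\frac{\lambda_j}{n(\lambda_j)}.$$
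The Cauchy--Schwarz inequality gives $1-e^{-1}\le\sqrt{n(1)}\,e^{-\tau}$, and so $\lambda_*/n(1)\le C$. This proves \eqref{eq:line}. The last assertion follows from \eqref{eq:sum} as $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By homogeneity we may assume $\|x\|_1=1$. Choose $\omega\in\RR^d$ with rationally independent components. For each $\theta$ the function $t\mapsto(Lx)(\theta+t\omega)$ has the distinct frequencies $2\pi k\cdot\omega$ and coefficients of modulus $|x_k|$. Hence it satisfies \eqref{eq:line} with an $R$ independent of $\theta$. Integration over $\theta\in\TT^d$ and Fubini's theorem show that $|\{|Lx|\le\varepsilon\}|$ is bounded by the right-hand side of \eqref{eq:line}.

For $2\|A_Ex\|_Y<\varepsilon\le1$ this measure is at least $|E|/2$ by Chebyshev's inequality. Thus
$$\int_\varepsilon^1\frac{ds}{s\,N_x(s)}\le\frac1c\log\frac{2C}{|E|}.$$
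The range $\|A_Ex\|_Y\le s\le2\|A_Ex\|_Y$ contributes at most $\log2$ to the integral in \eqref{eq:main}, which is thereby proved. The second assertion follows from \eqref{eq:sum}.
\end{proof}

\section{One-sided uncertainty principle}\label{sc:onesided}

In this section and the next one, $\|g\|_B$ denotes the norm in $L^2(B)$ for a set $B\subseteq\RR$, and $\widehat g(\xi)=\int g(t)e^{-i\xi t}dt$. Apart from textbook facts we use only the following two results from \cite{Naz}.

\begin{lemma}[Nazarov]\label{lm:naz}
(a) If $p$ is an $n$-term sum, $J$ is a bounded interval and $B\subseteq J$ has positive measure, then
$$\sup_J|p|\le\left(C|J|/|B|\right)^{n-1}\sup_B|p|.$$
(b) If $B,\Sigma\subseteq\RR$ have finite measure and $g\in L^2(\RR)$, then
$$\|g\|_\RR\le Ce^{C|B||\Sigma|}\bigl(\|g\|_{\RR\setminus B}+\|\widehat g\|_{\RR\setminus\Sigma}\bigr).$$
\end{lemma}

For $0\le V\in L^1(\RR)$ we consider the outer function
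$$O_V(z):=\exp(-F_V(z)),\qquad F_V(z):=\frac1\pi\int_\RR\frac{V(\xi)}{z-i\xi}\,d\xi,\qquad\re z>0 .$$
For $y>0$ the function $V_y(\xi):=\re F_V(y+i\xi)$ is the Poisson integral of $V$. It is bounded and nonnegative, $\|V_y\|_1=\|V\|_1$, and $O_{V_y}(z)=O_V(z+y)$.

Let $S_V$ be the operator on $L^2(0,\infty)$ which multiplies the Laplace transform by $O_V$. It is a contraction and commutes with right shifts. It is also causal, that is, $S_Vg$ on $(0,T)$ depends only on $g$ on $(0,T)$. Hence it acts on $L^2(0,T)$, and we have
\begin{align}
\|S_V[g(a+\cdot)]\|_{(0,T-a)}&\le\|S_Vg\|_{(0,T)}+\|g\|_{(0,a)}&&\text{for }0\le a<T,\label{eq:cut}\\
S_{V_y}[e^{-yt}g]&=e^{-yt}S_Vg&&\text{for }y>0,\label{eq:tilt}\\
\|S_Wg\|_{(0,T)}&\le e^\Delta\|S_Vg\|_{(0,T)}&&\text{for }0\le W\le V\le W+\Delta.\label{eq:lower}
\end{align}
The last estimate holds because $O_W/O_V$ is analytic and bounded by $e^\Delta$.

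\begin{theorem}\label{th:onesided}
For $0\le V\in L^1(\RR)$, $T>0$, measurable $H\subseteq(0,T)$ and $g\in L^2(0,T)$,
$$\|g\|_{(0,T)}\le C\exp\Bigl(C\sqrt{\|V\|_1\,|H|}\Bigr)\bigl(\|S_Vg\|_{(0,T)}+\|g\|_{(0,T)\setminus H}\bigr).$$
\end{theorem}

\begin{remark}
In contrast to Lemma~\ref{lm:naz}~(b), the output $S_Vg$ is known only up to the time $T$, and $H$ may accumulate at $T$ on many scales. Treating these scales independently would cost a factor for each of them. We show instead that each phase of growth of $g$ uses up a part of $H$ and also a part of $V$.
\end{remark}

We call $(T,H,V,g)$ \emph{admissible} if $V$ is bounded, $\|S_Vg\|_{(0,T)}\le1$ and $\|g\|_{(0,T)\setminus H}\le1$.

\begin{lemma}\label{lm:step}
There are absolute constants $\Delta_0\ge2$ and $c_1>0$ such that for each admissible $(T,H,V,g)$ with $\|g\|_{(0,T)}>e^{\Delta_0}$ one can find $\Delta\ge\Delta_0$ and an admissible $(T',H',V',g')$ with
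$$\|g\|_{(0,T)}\le e^{5\Delta}\max\{1,\|g'\|_{(0,T')}\},\qquad\sqrt{\|V'\|_1|H'|}\le\sqrt{\|V\|_1|H|}-c_1\Delta .$$
\end{lemma}

\begin{proof}
The constant $\Delta_0$ will be fixed in Case~1 below. Put $t_j:=(1-2^{-j})T$ and $\ell_j:=\log\|g\|_{(0,t_j)}$ for $j\ge0$. The $\ell_j$ increase from $-\infty$ to a finite limit greater than $\Delta_0$. So there is a least $k\ge1$ with $\ell_k\ge\Delta_0$ and $\ell_{k+1}\le2\ell_k$. We set
$$\Delta:=\ell_k,\qquad D:=T-t_k,\qquad y:=\Delta/D,\qquad H_1:=H\cap(0,t_{k+1}).$$
By minimality, $\ell_{k-1}\le\max\{\Delta_0,\Delta/2\}$. The main point is the estimate
\begin{equation}\label{eq:consume}
|H_1|\int_\RR\min\{V_y,\Delta\}\,d\xi\ge c_1^2\Delta^2 .
\end{equation}
All quantities in \eqref{eq:consume} and in the definition of admissibility combine invariantly under the dilation $g\mapsto\sqrt D\,g(D\,\cdot)$, $V\mapsto V(\cdot/D)$, $H\mapsto H/D$. In proving \eqref{eq:consume} we may thus assume $D=1$ and $y=\Delta$.

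\medskip
\emph{Case 1: $\Delta\ge2\Delta_0$.} Let $h(t):=g(t_{k-1}+t)$ for $0<t<3/2$, and $h:=0$ elsewhere. Since $\ell_{k-1}\le\Delta/2$, we have $\|h\|_{(0,1)}\ge e^\Delta/2$ and $\|h\|_\RR\le e^{2\Delta}$. Split $S_Vh=u_1+u_2$ into its parts on $(0,3/2)$ and on $(3/2,\infty)$. By \eqref{eq:cut} and contractivity,
$$\|u_1\|_\RR\le2e^{\Delta/2},\qquad\|u_2\|_\RR\le e^{2\Delta}.$$
As $V$ is bounded, $S_V$ is invertible, and $h=S_V^{-1}u_1+S_V^{-1}u_2$.

We localize with $\psi(t):=\exp(-16\Delta(t-t_*)^2)$. Averaging $\|\psi h\|_\RR^2$ over $t_*\in[0,1]$, we find a $t_*\in[0,1]$ with
\begin{equation}\label{eq:signal}
\|\psi h\|_\RR\ge c\Delta^{-1/4}e^\Delta .
\end{equation}
We show that $\widehat{\psi h}$ is much smaller than this outside the set
$$\Sigma:=\{\xi:V_\Delta(\xi)>2^{-10}\Delta\}.$$

Let $u\in L^2(0,\infty)$ and $\beta\in\{\Delta/8,16\Delta\}$, and write $\psi S_V^{-1}u$ as the product of $e^{\beta t}\psi$ and $e^{-\beta t}S_V^{-1}u$. The Fourier transforms of the two factors have, at the point $\eta$, the moduli
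$$\sqrt{\frac\pi{16\Delta}}\exp\Bigl(\beta t_*+\frac{\beta^2-\eta^2}{64\Delta}\Bigr)\qquad\text{and}\qquad e^{V_\beta(\eta)}\bigl|\widehat{e^{-\beta t}u}(\eta)\bigr| .$$
For $\xi\notin\Sigma$ and all $\eta$, Harnack's inequality in the half-plane gives
$$V_\beta(\eta)\le\Bigl(\frac\beta\Delta+\frac\Delta\beta+\frac{(\xi-\eta)^2}{\beta\Delta}\Bigr)V_\Delta(\xi)\le\frac\Delta{60}+\frac{(\xi-\eta)^2}{128\Delta}.$$
For such $\xi$ the convolution theorem therefore yields
$$\bigl|\widehat{\psi S_V^{-1}u}(\xi)\bigr|\le\frac C{\sqrt\Delta}\exp\Bigl(\beta+\frac{\beta^2}{64\Delta}+\frac\Delta{60}\Bigr)\int_\RR e^{-\frac{(\xi-\eta)^2}{128\Delta}}\bigl|\widehat{e^{-\beta t}u}(\eta)\bigr|\,d\eta ,$$
and by Young's inequality
$$\bigl\|\widehat{\psi S_V^{-1}u}\bigr\|_{\RR\setminus\Sigma}\le C\exp\Bigl(\beta+\frac{\beta^2}{64\Delta}+\frac\Delta{60}\Bigr)\|e^{-\beta t}u\|_{(0,\infty)}.$$
For $u_1$ we take $\beta=\Delta/8$ and use $\frac18+\frac1{4096}+\frac1{60}+\frac12<\frac23$. For $u_2$ we take $\beta=16\Delta$. Then $\beta+\beta^2/(64\Delta)=20\Delta$, whereas $\|e^{-\beta t}u_2\|_{(0,\infty)}\le e^{-22\Delta}$. Altogether,
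$$\|\widehat{\psi h}\|_{\RR\setminus\Sigma}\le Ce^{2\Delta/3}.$$

Outside $H_1-t_{k-1}$ the function $\psi h$ has norm at most one. Now \eqref{eq:signal} and Lemma~\ref{lm:naz}~(b) give
$$c\Delta^{-1/4}e^{\Delta}\le Ce^{C|H_1||\Sigma|}e^{2\Delta/3},$$
with constants independent of $\Delta_0$. We fix $\Delta_0\ge2$ so large that this forces $|H_1||\Sigma|\ge c\Delta$. Since $\int\min\{V_\Delta,\Delta\}\ge2^{-10}\Delta|\Sigma|$, we obtain \eqref{eq:consume}.

\medskip
\emph{Case 2: $\Delta<2\Delta_0$.} Divide $(t_k,t_{k+1})$, which has length $1/2$, into $\lceil e^{8\Delta_0}\rceil$ intervals of equal length $b$. Note that $b$ is an absolute constant. On one of these intervals, say $(a,a+b)$, the norm of $g$ is at most one. For $h:=g\one_{H\cap(0,a)}$ we then have
$$\|S_Vh\|_{(0,a+b)}\le3,\qquad\|h\|_\RR\ge e^{\Delta_0}-1\ge6,\qquad\|h\|_1^2\le|H_1|\,\|h\|_\RR^2 .$$
Since $V\in L^2(\RR)$ and $|O_V-1|\le|F_V|$, the function $O_V-1$ belongs to the Hardy space $H^2$. It is thus the Laplace transform of some $K\in L^2(0,\infty)$, and $S_Vh=h+K*h$. By Plancherel's theorem and Minkowski's inequality,
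\begin{align*}
\tfrac34\|h\|_\RR^2&\le\|h\|_\RR^2-\|S_Vh\|_{(0,a+b)}^2\\
&=\frac1{2\pi}\int_\RR(1-e^{-2V})|\widehat h|^2\,d\xi+\|K*h\|_{(a+b,\infty)}^2\\
&\le\|h\|_1^2\left(\frac1{2\pi}\int_\RR(1-e^{-2V})\,d\xi+\|K\|_{(b,\infty)}^2\right).
\end{align*}
To estimate the bracket we use the identity
$$\frac1{2\pi}\int_\RR(1-e^{-2V_y})\,d\xi=\frac1{2\pi}\int_\RR(1-e^{-2V})\,d\xi+\int_0^\infty(1-e^{-2yt})|K(t)|^2\,dt .$$
Indeed, let $P_y$ denote the Poisson integral of boundary values. Since $O_V-1$ is reproduced by $P_y$,
$$1-|O_V(y+i\,\cdot)|^2=P_y\bigl[1-|O_V|^2\bigr]+P_y\bigl[|O_V-1|^2\bigr]-|O_V(y+i\,\cdot)-1|^2,$$
and integration gives the identity. As $y=\Delta\ge2$, the bracket is at most
$$C\int_\RR(1-e^{-2V_y})\,d\xi\le2C\int_\RR\min\{V_y,\Delta\}\,d\xi .$$
So the left-hand side of \eqref{eq:consume} is bounded below by a positive absolute constant. This proves \eqref{eq:consume}, because $\Delta<2\Delta_0$.

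\medskip
We return to general $D$ and define
\begin{gather*}
T':=D/2,\qquad H':=\bigl(H\cap(t_{k+1},T)\bigr)-t_{k+1},\\
V':=\max\{V_y-\Delta,0\},\qquad g'(t):=e^{-4\Delta-yt}g(t_{k+1}+t).
\end{gather*}
By \eqref{eq:cut}--\eqref{eq:lower} we have $\|S_{V'}g'\|_{(0,T')}\le e^{-3\Delta}(1+e^{2\Delta})\le1$, and the new quadruple is admissible. Since $yT'=\Delta/2$,
$$\|g\|_{(0,T)}\le e^{2\Delta}+e^{9\Delta/2}\|g'\|_{(0,T')}\le e^{5\Delta}\max\{1,\|g'\|_{(0,T')}\}.$$
Finally, $|H|=|H'|+|H_1|$ and $\|V\|_1=\|V'\|_1+\int\min\{V_y,\Delta\}$. The Cauchy--Schwarz inequality in $\RR^2$ and \eqref{eq:consume} give $\sqrt{\|V\|_1|H|}\ge\sqrt{\|V'\|_1|H'|}+c_1\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:onesided}]
Starting from an admissible quadruple, we apply Lemma~\ref{lm:step} as long as possible. The numbers $\Delta\ge\Delta_0$ which occur have a sum of at most $c_1^{-1}\sqrt{\|V\|_1|H|}$. Hence the process stops, and
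$$\|g\|_{(0,T)}\le\exp\Bigl(\Delta_0+5c_1^{-1}\sqrt{\|V\|_1|H|}\Bigr).$$
By homogeneity this proves the theorem for bounded $V$. For general $V$ we apply it to $V_y$ and $e^{-yt}g$, use \eqref{eq:tilt}, and let $y\to0$.
\end{proof}

\section{Comparison of sublevel sets}\label{sc:comparison}

The number of terms enters through a causal filter which annihilates the sum. This filter and its weighted energy identity come from the classical Takenaka--Malmquist system and were used for extrapolation from an interval by Zhang \cite{Zha}. We include the short proof of what we need.

\begin{lemma}\label{lm:filter}
Let $p$ be an $n$-term sum and $a>0$. There is some $V\ge0$ with $\|V\|_1=2\pi an$ such that
\begin{equation}\label{eq:filter}
\|S_Vp\|_{(0,T)}\le\|e^{at}p\|_{(-\infty,0)}\quad\text{for all }T>0 .
\end{equation}
Moreover,
\begin{equation}\label{eq:nik}
|p(t)|^2\le2an\int_{-\infty}^te^{-2a(t-u)}|p(u)|^2\,du\quad\text{for all }t\in\RR .
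\end{equation}
\end{lemma}

\begin{proof}
The function $O(z):=\prod_{j=1}^n\frac{z-i\xi_j}{z-i\xi_j+2a}$ is outer and tends to one at infinity. So it equals $O_V$ with
$$V(\xi)=\frac12\sum_{j=1}^n\log\Bigl(1+\frac{4a^2}{(\xi-\xi_j)^2}\Bigr),\qquad\|V\|_1=2\pi an .$$
For $\re z>-2a$ the function $O-1$ is the Laplace transform of a kernel $K$ on $(0,\infty)$. From $O(i\xi_j)=0$ we get $p+K*p=0$ on $\RR$. With $p_-:=p\one_{(-\infty,0)}$ this means $S_Vp=-(p_-+K*p_-)$ on $(0,T)$.

Now $O(z-a)=\prod_jB_j(z)$ with the Blaschke factors $B_j(z)=\frac{z-a-i\xi_j}{z+a-i\xi_j}$. This product is unimodular on $i\RR$. Hence $\|e^{at}(p_-+K*p_-)\|_\RR=\|e^{at}p_-\|_\RR$, and \eqref{eq:filter} follows.

The function $B_j-1$ is the Laplace transform of $-2ae^{-(a-i\xi_j)t}$, which has squared norm $2a$. As a multiple of the reproducing kernel at the zero of $B_j$, it is orthogonal to $B_jH^2$. So the sum $O(z-a)-1=\sum_jB_1\cdots B_{j-1}(B_j-1)$ is orthogonal, and $\|e^{at}K\|_{(0,\infty)}^2=2an$. Applying the Cauchy--Schwarz inequality to $p=-K*p$ we obtain \eqref{eq:nik}.
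\end{proof}

For an $n$-term sum $p$ and a level $\ell\in\RR$ we set
$$\chi_\ell(t):=\min\{n,\,e^{-2\ell}|p(t)|^2\}.$$
This function is nonincreasing in $\ell$. For $\ell<\ell'$ the difference $(\chi_\ell-\chi_{\ell'})/n$ serves as a smoothed indicator of the set where $\log(|p|/\sqrt n)$ lies between $\ell$ and $\ell'$. The next lemma says that growth by a factor $e^s$ occupies a fraction of order at least $s/n$ of an interval.

\begin{lemma}\label{lm:local}
There is an absolute constant $C_1\ge1$ with the following property. Let $p$ be an $n$-term sum, $t,b\in\RR$, $r>0$ and $s\ge1$. Assume
\begin{equation}\label{eq:doubling}
m_p(t,2r)\ge e^{b+s-2},\qquad m_p(t,2^jr)\le e^{b+(2^j-1)s}\quad\text{for }j=0,1,2,\dots
\end{equation}
Then
$$\int_{t-2r}^{t+2r}\bigl(\chi_b-\chi_{b+s/2+C_1}\bigr)\,du\ge c\,s\,r .$$
\end{lemma}

\begin{proof}
After a translation, a dilation and a multiplication by $e^{-b}$ we have $t=0$, $r=1$ and $b=0$. Take $a:=4s$. Splitting $\RR$ dyadically we get
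\begin{equation}\label{eq:three}
\int_\RR e^{-2a|u|}|p(u)|^2\,du\le2+\sum_{j\ge1}2^{j+1}e^{-2^{j+1}s}\le3 .
\end{equation}
Let $s_0\ge4$ be an absolute constant to be chosen.

Suppose first that $s\ge s_0$. Reflecting $p$ if necessary, we have $\|p\|_{(0,2)}^2\ge2e^{2s-4}\ge e^s$. Choose $T\le2$ with $\|p\|_{(0,T)}^2=e^s$, and put
$$H:=\{u\in(0,T):|p(u)|^2>n\},\qquad X:=\int_0^T\chi_0\,du=n|H|+\|p\|_{(0,T)\setminus H}^2 .$$
Theorem~\ref{th:onesided}, together with \eqref{eq:filter} and \eqref{eq:three}, yields
$$e^{s/2}\le C\exp\bigl(C\sqrt{8\pi sX}\bigr)\bigl(\sqrt3+\sqrt X\bigr).$$
If $X\le cs$ with a sufficiently small $c$, the right-hand side is at most $Ce^{s/4}(\sqrt3+\sqrt s)$, which is impossible for large $s$. We can thus fix $s_0$ such that $X\ge cs\ge2$ for $s\ge s_0$. Since $\int_0^T\chi_{s/2}\,du\le1$, it follows that $\int_0^T(\chi_0-\chi_{s/2})\,du\ge cs/2$, which suffices.

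Now let $s<s_0$. For $|u|\le2$, \eqref{eq:nik} and \eqref{eq:three} give $|p(u)|^2\le6an\,e^{4a}\le n\,e^{2(C_1-1)}$ with a suitable absolute $C_1\ge1$. Consequently
$$\int_{-2}^2(\chi_{C_1-1}-\chi_{C_1})\,du=(e^2-1)e^{-2C_1}\|p\|_{(-2,2)}^2\ge c\ge\frac c{s_0}\,s .\qedhere$$
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:comp}]
Write $\nu=\nu_R$, $U_0:=\{|p|<e^{-\lambda}\}$ and $U_1:=\{|p|<e^{-\lambda/10}\}$. We use a covering argument in the plane of positions and levels.

\medskip
\emph{Step 1: a rectangle for each point.} Fix $(t,\ell)\in U_0\times[-\lambda,-\lambda/2]$. We have $m_p(t,2^j)<e^\ell$ for very negative $j$, and $m_p(t,2^j)>e^\ell$ if $2^j\ge R$. Let $j_0$ be the largest integer with $m_p(t,2^{j_0})\le e^\ell$, and put
$$b_{j_0}:=\ell,\qquad b_j:=\log m_p(t,2^j)\ \ (j>j_0),\qquad s_j:=\max\{1,b_{j+1}-b_j\}\ \ (j\ge j_0).$$
By \eqref{eq:flat}, $s_j=1$ if $2^j\ge R$. Since $2^{j_0}<R$, the sequence $(2^{-j}s_j)_{j\ge j_0}$ attains its maximum at some $k$ with $2^k<R$. We set $r:=2^k$, $b:=b_k$ and $s:=s_k$.

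Then $s_j\le2^{j-k}s$ for all $j\ge j_0$. Summation over $j\ge k$ gives the upper bounds in \eqref{eq:doubling}, and summation over $j<k$ gives
\begin{equation}\label{eq:level}
b-s\le\ell\le b .
\end{equation}
The lower bound in \eqref{eq:doubling} holds too: $b_{k+1}=b+s$ if $s>1$, and $b_{k+1}\ge b-\frac12\log2$ in any case. To $(t,\ell)$ we attach the rectangle
$$I\times\Lambda:=(t-2r,t+2r)\times(b,b+s/2+C_1).$$
From $|p|\le1$ and \eqref{eq:doubling} we get $b+s\le2$, and so
$$b+\tfrac s2=\tfrac14(b-s)+\tfrac34(b+s)\le-\tfrac\lambda8+2 .$$
Thus $\Lambda\subseteq(-\lambda,\ell^*)$ with $\ell^*:=-\lambda/8+C_1+2$.

\medskip
\emph{Step 2: selection.} The radii $r$ are powers of two below $R$. We run through them in decreasing order. For each radius we select a maximal family of rectangles with this radius which are disjoint from each other and from all rectangles selected before. The selected family is countable, and every rectangle meets a selected one whose radius is at least as large.

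Fix a selected rectangle $I\times\Lambda$ with parameters $t,r,b,s$. Let $I^*:=(t-8r,t+8r)$, and let $M$ be the Hardy--Littlewood maximal function of $e^{-2b}|p|^2\one_{I^*}$. By \eqref{eq:doubling} with $j=3$ and the weak type inequality, $|\{M>e^v\}|\le Cre^{14s-v}$ for all $v$. Hence
\begin{equation}\label{eq:max}
\int_{I^*}\log^+M\,du\le Csr .
\end{equation}
Let $(t',\ell')$ be a point whose rectangle, with parameters $r'\le r$, $b'$, $s'$, meets $I\times\Lambda$. Then $(t'-2r',t'+2r')\subseteq I^*$, and
$$b'\le b+s/2+C_1,\qquad b\le b'+s'/2+C_1 .$$
The lower bound in \eqref{eq:doubling} at $t'$ now gives
$$\log M(t')\ge2(b'+s'-2-b)\ge s'-2C_1-4 .$$
Using \eqref{eq:level} we conclude that
$$|\ell'-b|\le s'+|b'-b|\le C\bigl(s+\log^+M(t')\bigr).$$
Since $r<R$, the density of $\nu$ varies on $I^*$ by a factor of at most $e^{16}$. By \eqref{eq:max} and Lemma~\ref{lm:local}, all such points $(t',\ell')$ therefore lie in a set whose measure with respect to $d\nu\,d\ell$ is at most
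$$Cs\,\nu(I)\le C\int_I\bigl(\chi_b-\chi_{b+s/2+C_1}\bigr)\,d\nu .$$

\medskip
\emph{Step 3: summation.} The sets just described cover $U_0\times[-\lambda,-\lambda/2]$. Above any fixed position the intervals $\Lambda$ of the selected rectangles are disjoint. Since $\chi_\ell$ is monotone in $\ell$, we obtain
$$c\lambda\,\nu(U_0)\le\int_\RR(\chi_{-\lambda}-\chi_{\ell^*})\,d\nu .$$
The integrand is at most $1$ on $U_0$ and at most $n$ everywhere. It vanishes outside $U_1$, because there $e^{-2\ell^*}|p|^2\ge e^{\lambda/20-2C_1-4}\ge n$ if $C_0$ is large. For large $C_0$ we also have $c\lambda\ge2$. Hence
\begin{equation}\label{eq:gain}
\nu(U_1)\ge\Bigl(1+\frac{c\lambda}{2n}\Bigr)\nu(U_0).
\end{equation}

It remains to treat large values of $\lambda/n$. By \eqref{eq:flat}, each component $J$ of $\{|p|<e^{-\lambda/2}\}$ has length less than $2R$, and thus $\sup_J|p|=e^{-\lambda/2}$. Lemma~\ref{lm:naz}~(a) gives $|U_0\cap J|\le Ce^{-\lambda/(2n)}|J|$. On $J$ the density of $\nu$ varies by a factor of at most $e^2$. Summing over $J$ we find
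$$\nu(U_0)\le Ce^{-\lambda/(2n)}\nu(U_1).$$
This proves the proposition when $\lambda/n$ exceeds some absolute constant, and \eqref{eq:gain} proves it in the remaining range.
\end{proof}

\section{Convergence rates}\label{sc:rates}

We return to equation \eqref{eq:opeq}. For weights $1=w_1\le w_2\le\dots$ tending to infinity we consider the sorted $\ell^1$-penalty
$$\Omega(x):=\sum_{j=1}^\infty w_jx_j^* .$$
This is a weighted $\ell^1$-norm, minimized over all enumerations of the support of $x$. It is not convex. For its use in finite dimensions we refer to \cite{HSY}. By $\xad$ we denote any solution of
\begin{equation}\label{eq:tik}
\|A_Ex-y^\delta\|_Y^2+\alpha\,\Omega(x)\to\min,\qquad x\in\ell^1(\ZZ^d).
\end{equation}
The decisive condition on the weights turns out to be
\begin{equation}\label{eq:w}
\sum_{n=1}^\infty\frac{\log w_n}{n^2}=\infty .
\end{equation}

To describe the rates, let $N(s):=\max\{1,\#\{j:w_j\le1/s\}\}$, and for $\kappa,t>0$ define $\varphi_\kappa(t)$ by
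\begin{equation}\label{eq:phi}
\int_t^{\varphi_\kappa(t)}\frac{ds}{s\,N(s)}=\kappa .
\end{equation}
The function $\varphi_\kappa$ is continuous and strictly increasing. Because of
$$\int_0^1\frac{ds}{s\,N(s)}=\sum_{n=2}^\infty\frac{\log w_n}{n(n-1)},$$
it tends to zero as $t\to0$ if and only if \eqref{eq:w} holds.

\begin{theorem}\label{th:rates}
Problem \eqref{eq:tik} has a minimizer for each $\alpha>0$. If $\Omega(\xdag)<\infty$, $\delta>0$ and $\alpha=\delta^2$, then every minimizer satisfies
$$\|\xad-\xdag\|_1\le2\bigl(1+\Omega(\xdag)\bigr)\,\varphi_{2\kappa_E}(\delta),$$
with $\kappa_E$ from \eqref{eq:main}. Under \eqref{eq:w} the right-hand side tends to zero as $\delta\to0$, and $A_E$ is injective on $\{x:\Omega(x)<\infty\}$.
\end{theorem}

\begin{proof}
With $W(n):=w_1+\dots+w_n$ we have $\Omega(x)=\int_0^\infty W(\#\{k:|x_k|>s\})\,ds$. By Fatou's lemma, $\Omega$ is lower semicontinuous under componentwise convergence. Since $\Omega(x)\ge\|x\|_1$, a minimizing sequence has a weak*-convergent subsequence. For $h\in L^1(E)$ the functional $x\mapsto\int_Eh\,Lx$ is weak*-continuous by the Riemann--Lebesgue lemma. So the first term in \eqref{eq:tik} is weak*-lower semicontinuous, and the limit is a minimizer.

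Put $\rho:=1+\Omega(\xdag)$. Comparison with $\xdag$ in \eqref{eq:tik} gives $\Omega(\xad)\le\rho$ and $\|A_E\xad-y^\delta\|_Y\le\sqrt\rho\,\delta$. Thus $z:=(\xad-\xdag)/(2\rho)$ satisfies $\|A_Ez\|_Y\le\delta$. From $\sigma_n(x)\le\Omega(x)/w_{n+1}$ we get
$$\sigma_{2n}(z)\le\frac{\sigma_n(\xad)+\sigma_n(\xdag)}{2\rho}\le\frac1{w_{n+1}},$$
and hence $N_z\le2N$. If $\|z\|_1>\delta$, Theorem~\ref{th:main} yields
$$\int_\delta^{\|z\|_1}\frac{ds}{s\,N(s)}\le2\kappa_E .$$
So $\|z\|_1\le\varphi_{2\kappa_E}(\delta)$ in any case. Injectivity follows by taking $y^\delta=y$ and letting $\delta\to0$.
\end{proof}

The next theorem shows that \eqref{eq:w} is necessary, and that only the value of $\kappa$ and the constant factor in the rate can be improved. Its proof adapts the classical construction of bump functions by repeated convolution.

\begin{theorem}\label{th:lower}
Let $E$ be disjoint from $\Gamma\times\TT^{d-1}$, where $\Gamma$ is a closed arc of length $\gamma\in(0,1)$.
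\begin{itemize}
\item[(a)] If \eqref{eq:w} fails, there is some $x\ne0$ with $\Omega(x)\le1$ and $A_Ex=0$.
\item[(b)] If \eqref{eq:w} holds, then for each sufficiently small $\delta>0$ there is some $x$ with
$$\Omega(x)\le1,\qquad\|A_Ex\|_Y\le\delta,\qquad\|x\|_1\ge\frac\gamma{4e}\,\varphi_{\gamma/4}(\delta).$$
\end{itemize}
In both cases $x$ and $-x$ are compatible with the data $y^\delta=0$, so every reconstruction method has an error of at least $\|x\|_1$ for one of them.
\end{theorem}

\begin{proof}
We use functions of the first variable only. So we may assume that $d=1$ and, after a translation, that $\Gamma$ is centered at zero. Put $a:=\gamma/4$ and $\varepsilon_j:=e^{-j}\varepsilon_0$, where $\varepsilon_0\le1$ is chosen as follows.

In case (a) we take $\varepsilon_0$ so small that $\int_0^{e\varepsilon_0}\frac{ds}{sN(s)}\le a$, and we set $J:=\infty$. In case (b) we take $\varepsilon_0:=\varphi_a(\delta)/e$. For small $\delta$ we have $\delta\le\varepsilon_0\le1$, because $\varphi_a(\delta)\to0$ and $N(s)\to\infty$ as $s\to0$. We then let $J$ be maximal with $\varepsilon_J\ge\delta$. In both cases the numbers $n_j:=N(\varepsilon_j)$ satisfy
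$$\sum_{j=0}^J\frac1{n_j}\le\sum_{j=0}^J\int_{\varepsilon_j}^{e\varepsilon_j}\frac{ds}{s\,N(s)}\le a .$$

With $\sinc u:=\sin(\pi u)/(\pi u)$ define
$$h_k:=\sinc^2(ak)\prod_{j=0}^J\sinc(2k/n_j),\qquad k\in\ZZ .$$
These are the Fourier coefficients of the convolution of the uniform probability measures on centered arcs of lengths $a,a,2/n_0,2/n_1,\dots$. The lengths add up to at most $\gamma$, and therefore $A_Eh=0$. Parseval's identity gives $a\sum_k\sinc^2(ak)=1$. If $2|k|+1>n_j$, then the factors with indices $0,\dots,j$ in the product have modulus at most $1/\pi$, and so
\begin{equation}\label{eq:h}
|h_k|\le e^{-j-1}\sinc^2(ak).
\end{equation}

Let $x_k:=a\varepsilon_0h_k$, except that in case (b) we set $x_k:=0$ for $2|k|+1>n_J$. If $j$ is minimal with $2|k|+1\le n_j$, then $w_{2|k|+1}\le e^j/\varepsilon_0$ and $|h_k|\le e^{-j}\sinc^2(ak)$. Using the enumeration $0,1,-1,2,-2,\dots$ we obtain
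$$\Omega(x)\le\sum_kw_{2|k|+1}|x_k|\le a\sum_k\sinc^2(ak)=1 .$$
Further, $\|x\|_1\ge x_0=a\varepsilon_0$. In case (a) we have $A_Ex=0$. In case (b), \eqref{eq:h} gives $\|A_Ex\|_Y\le\|x-a\varepsilon_0h\|_1\le\varepsilon_{J+1}<\delta$.
\end{proof}

\begin{remark}\label{rm:l1}
The penalty $\Omega$ cannot be replaced by the $\ell^1$-norm, even for sparse solutions. Let $E$ be as in Theorem~\ref{th:lower} and take $z\ne0$ with $A_Ez=0$. Let $\xdag$ consist of finitely many components of $z$ which carry more than half of $\|z\|_1$. Then $\xdag-z$ has the same image as $\xdag$ and a smaller norm. For exact data all $\ell^1$-regularized solutions have norm at most $\|\xdag-z\|_1$, so they stay away from $\xdag$. In particular, the sufficient condition for convergence rates in \cite{FHV} cannot hold for $A_E$.
\end{remark}

\section{Examples}\label{sc:examples}

\begin{example}[Exponential decay]
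Let $w_n=e^{a(n-1)}$ with any $a>0$. Then $N(e^{-\lambda})=1+\lfloor\lambda/a\rfloor$ for $\lambda\ge0$. By \eqref{eq:phi}, $\varphi_\kappa(\delta)$ is of the exact order
$$\delta^{\exp(-\kappa/a)}\qquad\text{as }\delta\to0 .$$
So we have a H\"older rate for every $a>0$ and every $E$, whereas the direct use of \eqref{eq:tn} requires $a\ge\log(14/|E|)$. For $E$ as in Theorem~\ref{th:lower}, the best possible H\"older exponent lies between $\exp(-2\kappa_E/a)$ and $\exp(-\gamma/(4a))$.
\end{example}

\begin{example}[Decay near the threshold]
If $w_n=\exp(n/\log n)$ for large $n$, then $N(e^{-\lambda})\sim\lambda\log\lambda$ and
$$\varphi_\kappa(\delta)=\exp\Bigl(-\bigl(\log\tfrac1\delta\bigr)^{e^{-\kappa}+o(1)}\Bigr).$$
If instead $w_n=\exp(n/\log^bn)$ for large $n$ with $b>1$, then \eqref{eq:w} fails. For $E$ as in Theorem~\ref{th:lower} the solution is then not even unique.
\end{example}

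\begin{example}[Super-resolution without separation]
Let the weights satisfy \eqref{eq:w}. Consider discrete complex measures on $\RR$ whose sequences of masses have a finite value of $\Omega$. The atoms are arbitrary and may be dense. As in the proof of Theorem~\ref{th:rates}, a suitable multiple $z$ of the difference of two such measures satisfies $N_z\le2N$. By Theorem~\ref{th:line}, the two measures coincide as soon as their Fourier transforms agree on a set of positive Lebesgue measure.
\end{example}

\section{Outlook}\label{sc:outlook}

Three questions remain open. First, Beurling's theorem in its full form needs decay only for the positive frequencies. We do not know whether this one-sided statement also survives a rearrangement of the coefficients. Second, Theorems~\ref{th:rates} and~\ref{th:lower} identify the family $\varphi_\kappa$ of rates, but not the best $\kappa$ for a given set $E$. Third, our rates concern global minimizers of the nonconvex problem \eqref{eq:tik}, and it would be of interest to attain them with an efficient algorithm.

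\end{document}
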